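\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\argmin{\mathop{\arg\min}}
\def\reals{{\mathbb R}}
\def\expect{{\mathbb E}}
\def\cX{{\mathsf X}}
\def\cZ{{\mathsf Z}}
\def\ave#1{\langle #1 \rangle}
\def\wh#1{\widehat{#1}}
\def\btheta{\boldsymbol{\theta}}
\def\deq{\triangleq}

\begin{document}

\title{Sequential Probability Assignment from Noisy Data:
A Short Proof of the Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main result of
Raginsky, Willett, Horn, Silva and Marcia on sequential anomaly
detection. Their mirror-descent filter over an exponential family has
$O(\log T)$ regret against static distributions and
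$O((1+V_T)\sqrt{T})$ regret against distributions of variation $V_T$,
and the same bounds hold in expectation on the unobserved clean data.
The proof has two elements: (1) each update is a maximum-likelihood fit
to a point on the segment from the current mean to the new observation,
and (2) the log-likelihood ratio is affine along that segment. A
two-line estimate for a single fit then bounds the regret of every
round, and one summation gives all the bounds, under the original
hypotheses and with the original constants. No general mirror descent
lemma, Legendre duality or martingale lemma is needed.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n this} paper, we revisit the filter on which Raginsky
{\em et al.}~\cite{RWHSM} built their method of online anomaly
detection. A system passes through an arbitrary sequence of states
$x_1,x_2,\ldots$, of which a Forecaster sees only noisy copies
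$z_1,z_2,\ldots$. Before round $t$, the Forecaster commits to a density
for $x_t$ from an exponential family, and is then charged the
logarithmic loss. The {\em regret} is the amount by which the total
charge exceeds that of a comparison sequence of densities. The main
result of \cite{RWHSM}, stated there in three parts as Theorems~1--3,
bounds this regret against static comparators, against time-varying
comparators, and in expectation over the noise.

The log loss is convex in the parameter and affine in the sufficient
statistic. The usual analysis starts from the first property and applies
the theory of online convex programming. We start from the second. The
regret of one round is an affine function of the observed statistic, so
its values at two points determine it along the whole line through them.
At the mean of the current density, it equals minus a relative entropy.
At the point to which the next density is fitted, it is easy to bound.
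The observation lies on the line through these two points.

\subsection{Contributions}

The proof in \cite{RWHSM} has four stages:
\begin{itemize}
\item The loss is linearized, using its strong convexity relative to the
log partition function.
\item The linearized loss is bounded by a mirror descent lemma quoted
from \cite{NJLS09}. That lemma combines an optimality condition, the
three-point identity and Young's inequality.
\item The result is summed, separately for static and for time-varying
comparators.
\item A martingale lemma, modeled on \cite{WeiMer01}, transfers the
bounds to the clean data.
\end{itemize}
The shortest route we know in the wider literature has the same first
two stages. See \cite{HAK07,BHR07,ZPSH20} for logarithmic regret,
\cite{Zin03,HalWil15} for moving comparators, and \cite{Ora} for a
textbook account. There is also a primal-dual approach to logarithmic
regret \cite{KakSha08}, which requires convex conjugates. We simplify
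the argument in three ways.

{\em 1)} We replace the first two stages by an estimate for a single
maximum-likelihood fit (Lemma~\ref{lm:fit}), in which no step size or
proximal term appears. Affinity turns it into the per-round regret bound
in one line.

{\em 2)} We sum only once (Lemma~\ref{lm:sum}). The static and
time-varying bounds are two choices of step size in the same inequality.

{\em 3)} We remove the noise by taking the expectation of the same
affine function, one round at a time.

The closest earlier argument is that of Azoury and Warmuth
\cite{AzoWar}, for unconstrained parameters and static comparators.
Remark~\ref{rem:credit} describes what we take from it and from other
work. The threshold-selection results of \cite{RWHSM} are independent of
the filter, and we do not treat them.

\subsection{Notation}

We write $\ave{\cdot,\cdot}$ and $\|\cdot\|$ for the Euclidean inner
product and norm on $\reals^d$, and $z^T$ for $(z_1,\ldots,z_T)$.
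Boldface letters stand for infinite sequences. Logarithms are natural.
Our three theorems carry the same numbers as their counterparts in
\cite{RWHSM}.

\section{Preliminaries}

This section fixes the model (Section~\ref{ssec:exp}) and introduces the
affine function on which the proof rests (Section~\ref{ssec:llr}).

\subsection{Exponential families}
\label{ssec:exp}

Consider the densities
$p_\theta(x)=\exp\{\ave{\theta,\phi(x)}-\Phi(\theta)\}$ with respect to
a $\sigma$-finite measure on $\cX$. Here $\phi:\cX\to\reals^d$ is the
sufficient statistic and $\Phi$ is the log partition function. The mean
of $\phi$ under $p_\theta$ is $\mu(\theta)\deq\nabla\Phi(\theta)$, and
the relative entropy of $p_u$ with respect to $p_\theta$ is
\begin{equation}\label{eq:KL}
D(u\|\theta)\deq\Phi(\theta)-\Phi(u)-\ave{\mu(u),\theta-u}.
\end{equation}
For the proofs, these two formulas may be taken as definitions.

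As in \cite{RWHSM}, parameters are confined to a nonempty closed convex
set $\Lambda$, at each point of which the Hessian of $\Phi$ exists and
satisfies $\nabla^2\Phi\succeq 2HI_{d\times d}$ for a fixed $H>0$. Put
$$
M\deq\frac12\sup_{\theta\in\Lambda}\|\mu(\theta)\|.
$$
We assume $M<\infty$, since otherwise the theorems assert nothing. For
$u,\theta,\theta'\in\Lambda$, we have
\begin{align}
D(u\|\theta)&\ge H\|\theta-u\|^2,\label{eq:curv}\\
D(u\|\theta')&\le D(u\|\theta)+4M\|\theta'-\theta\|.\label{eq:lip}
\end{align}
The first inequality is Taylor's theorem on the segment from $u$ to
$\theta$. The second is the mean value theorem, because the gradient
$\mu(\cdot)-\mu(u)$ of $D(u\|\cdot)$ has norm at most $4M$ on $\Lambda$.
Together they give $H\|\theta-u\|^2\le 4M\|\theta-u\|$, so $\Lambda$ is
compact.

\subsection{The log-likelihood ratio}
\label{ssec:llr}

Define the loss at an arbitrary value $m\in\reals^d$ of the statistic by
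$$
\ell(\theta,m)\deq\Phi(\theta)-\ave{\theta,m},
$$
so that $\ell(\theta,\phi(x))=-\log p_\theta(x)$. The function
$\ell(\cdot,m)$ is continuous and strictly convex on the compact set
$\Lambda$. It therefore has a unique minimizer there, which we call the
{\em maximum-likelihood fit} to $m$.

For $u,\theta\in\Lambda$, let
$$
\rho_{u,\theta}(m)\deq\ell(u,m)-\ell(\theta,m)
$$
be the log-likelihood ratio of $\theta$ to $u$. It is affine in $m$ with
slope $\theta-u$, and \eqref{eq:KL} says that its value at $\mu(u)$ is
$-D(u\|\theta)$. In other words,
\begin{equation}\label{eq:affine}
\rho_{u,\theta}(m)=\ave{m-\mu(u),\theta-u}-D(u\|\theta).
\end{equation}

\begin{lemma}[A single fit]\label{lm:fit}
If $v$ is the maximum-likelihood fit to $m\in\reals^d$, then, for all
$u,\theta\in\Lambda$,
$$
\rho_{u,\theta}(m)\le\frac{\|m-\mu(u)\|^2}{4H}-D(v\|\theta).
$$
\end{lemma}
\begin{IEEEproof} Appendix~\ref{app:fit}. \end{IEEEproof}

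\section{Filtering: regret bounds from a single fit}

\subsection{The filter as a sequence of fits}

The clean sequence $\boldsymbol{x}$ is fixed and arbitrary. The
Forecaster observes $z_t=N(x_t,r_t)\in\cZ$, where $N$ is a known
function and $r_1,r_2,\ldots$ are i.i.d. The only condition on the
channel is Assumption~1 of \cite{RWHSM}:

\begin{assumption}\label{as:unbiased}
Some function $h:\cZ\to\reals^d$ satisfies
$\expect\, h(N(x,r_1))=\phi(x)$ for every $x\in\cX$.
\end{assumption}

\noindent Noiseless observations correspond to $z_t=x_t$ and $h=\phi$.

The filter of \cite{RWHSM} starts from any fixed
$\wh\theta_1\in\Lambda$. With $h_t\deq h(z_t)$,
$\wh\mu_t\deq\mu(\wh\theta_t)$ and step sizes $\eta_t>0$, it predicts
$p_{\wh\theta_t}$ in round $t$ and then sets
\begin{equation}\label{eq:filter}
\wh\theta_{t+1}=\argmin_{\theta\in\Lambda}
\Big[\eta_t\ave{\wh\mu_t-h_t,\theta}+D(\wh\theta_t\|\theta)\Big].
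\end{equation}
By \eqref{eq:KL}, the bracket equals $\ell(\theta,m_t)$ up to a term
that does not depend on $\theta$, where
\begin{equation}\label{eq:mix}
m_t\deq(1-\eta_t)\wh\mu_t+\eta_t h_t.
\end{equation}
Thus {\em $\wh\theta_{t+1}$ is the maximum-likelihood fit to $m_t$}.
This holds whether or not $m_t$ is the mean of any member of the family.

\subsection{Regret on the noisy data}

For a comparison sequence $\btheta=(\theta_1,\theta_2,\ldots)$ in
$\Lambda$, define the filtering regret and the variation by
\begin{align*}
\wh R_T(\btheta)&\deq\sum_{t=1}^T
 \big[\ell(\wh\theta_t,h_t)-\ell(\theta_t,h_t)\big],\\
V_T(\btheta)&\deq\sum_{t=1}^T\|\theta_{t+1}-\theta_t\|.
\end{align*}
We identify $\theta\in\Lambda$ with the constant sequence, and we put
$K(z^T)\deq\frac12\max_{t\le T}\|h_t\|$.

\begin{lemma}\label{lm:sum}
Suppose that $\eta_1=1$ and that $1\le 1/\eta_{t+1}\le 1/\eta_t+1$ for
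all $t$. Then, for all observations and every $\btheta$ in $\Lambda$,
\begin{equation}\label{eq:master}
\wh R_T(\btheta)\le\sum_{t=1}^T
\left[\frac{\eta_t\|h_t-\wh\mu_t\|^2}{4H}
+\frac{4M\|\theta_{t+1}-\theta_t\|}{\eta_t}\right].
\end{equation}
\end{lemma}
\begin{IEEEproof} Appendix~\ref{app:sum}. \end{IEEEproof}

Both pathwise theorems of \cite{RWHSM} are special cases.

\begin{theorem}[Static comparators]\label{thm:static}
With $\eta_t=1/t$, the filter \eqref{eq:filter} satisfies, for all
observations and every $\theta\in\Lambda$,
$$
\wh R_T(\theta)\le\frac{(K(z^T)+M)^2}{H}(\log T+1).
$$
\end{theorem}

\begin{theorem}[Time-varying comparators]\label{thm:dynamic}
With $\eta_t=1/\sqrt t$, the filter \eqref{eq:filter} satisfies, for all
observations and every $\btheta$ in $\Lambda$,
$$
\wh R_T(\btheta)\le 4M\sqrt T\,V_T(\btheta)
+\frac{(K(z^T)+M)^2}{H}(2\sqrt T-1).
$$
\end{theorem}
\begin{IEEEproof}[Proof of Theorems~\ref{thm:static} and
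\ref{thm:dynamic}] Appendix~\ref{app:thms}. \end{IEEEproof}

\begin{example}
Equality can hold in \eqref{eq:master}. Take the Gaussian location
family, with $\Phi(\theta)=\|\theta\|^2/2$ and $H=1/2$. Let $\eta_t=1/t$,
and let $\Lambda$ be a ball containing $h_1,\ldots,h_T$. Then
$\wh\theta_{t+1}=m_t$ is the average of $h_1,\ldots,h_t$. For the static
comparator $\theta=m_T$, every inequality in Appendices~\ref{app:fit}
and \ref{app:sum} is an equality.\hfill$\square$
\end{example}

\begin{remark}[Relation to earlier proofs]\label{rem:credit}
The averaging form \eqref{eq:mix} of the unconstrained update appears in
Azoury and Warmuth \cite[Eq.~(3.8)]{AzoWar}; see also \cite{LKSL22}.
They derive an exact per-round identity \cite[Lemma~3.3]{AzoWar} from
the fact that adding an affine function does not change a Bregman
divergence. Their derivation sets the gradient at each minimizer to
zero, so it does not cover an active constraint.

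The two halves of Lemma~\ref{lm:fit} are also known. Inequality
\eqref{eq:half1} is the classical bound on suboptimality by the squared
gradient \cite{Pol63}. Inequality \eqref{eq:half2} is the elementary
case of a likelihood inequality of Csisz\'ar and Mat\'u\v{s}
\cite{CsiMat08}, and a form of the proximal inequality of Chen and
Teboulle \cite{CheTeb93}. Paying for the movement of the comparator
through a bound like \eqref{eq:lip} follows
\cite{HerWar01,Zin03,RWHSM}.

Our contribution is a shorter derivation of the per-round inequality
\eqref{eq:round}, which itself appears in \cite{RWHSM}. The usual proof
establishes two identities and then combines them: relative strong
convexity, which is \eqref{eq:affine} at $m=h_t$, and the three-point
identity, which is \eqref{eq:affine} at a mean $m=\mu(w)$. We apply
\eqref{eq:affine} at $m_t$ instead, where the optimality of the next
iterate can be used directly, so the linearized regret never has to be
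formed. The three estimates that remain are shared with the usual proof.
They are the single uses of the update rule, of the curvature bound
\eqref{eq:curv}, and of the Lipschitz bound \eqref{eq:lip}.
\end{remark}

\subsection{Expected regret on the clean data}

The true regret, which the Forecaster cannot compute, is
$$
R_T(\btheta)\deq\sum_{t=1}^T
\log\frac{p_{\theta_t}(x_t)}{p_{\wh\theta_t}(x_t)}
=\sum_{t=1}^T\rho_{\wh\theta_t,\theta_t}(\phi(x_t)).
$$
In what follows, the comparator may depend on the whole clean sequence
but not on the noise, and expectations are taken over the noise.

\begin{theorem}[Expected true regret]\label{thm:clean}
Let Assumption~\ref{as:unbiased} hold, and put
$C_T\deq\expect[(K(z^T)+M)^2]/H$. If $\eta_t=1/t$, then every
$\theta\in\Lambda$ satisfies
$$
\expect R_T(\theta)\le C_T(\log T+1).
$$
If $\eta_t=1/\sqrt t$, then every $\btheta$ in $\Lambda$ satisfies
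$$
\expect R_T(\btheta)\le 4M\sqrt T\,V_T(\btheta)+C_T(2\sqrt T-1).
$$
\end{theorem}

\begin{IEEEproof}
Since $\rho_{\wh\theta_t,\theta_t}$ is affine with slope
$\theta_t-\wh\theta_t$,
$$
\wh R_T(\btheta)-R_T(\btheta)
=\sum_{t=1}^T\ave{h_t-\phi(x_t),\theta_t-\wh\theta_t}.
$$
In the $t$th term, the first factor is a zero-mean function of $r_t$,
and the second is a bounded function of
$r_1,\ldots,r_{t-1}$.\footnote{The iterates are measurable because the
fit is continuous in $m$: if $m_n\to m$, then every limit point of the
fits to $m_n$ in the compact set $\Lambda$ minimizes $\ell(\cdot,m)$,
and that minimizer is unique. Compactness also makes $R_T(\btheta)$ a
bounded random variable.} By independence, each term has mean zero.
Hence $\expect R_T(\btheta)=\expect\wh R_T(\btheta)$, and it remains to
take expectations in Theorems~\ref{thm:static} and \ref{thm:dynamic}.
\end{IEEEproof}

The clean loss of the comparator is not random. Moving it to the
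right-hand side and taking the infimum over comparators gives the form
in which Theorem~3 is stated in \cite{RWHSM}.

\begin{remark}
Taking expectations directly in \eqref{eq:master} avoids the maximum in
$K(z^T)$. If $\expect\|h_t\|^2\le B^2$ for all $t$, with $B\ge0$, then
$\expect\|h_t-\wh\mu_t\|^2\le(B+2M)^2$. With $\eta_t=1/t$, this gives
$$
\expect R_T(\theta)\le\frac{(B+2M)^2}{4H}(\log T+1).
$$
The bound is logarithmic even when $C_T\to\infty$, as happens under
additive Gaussian noise.
\end{remark}

\section{Conclusion}

We have derived the three filtering theorems of \cite{RWHSM} from one
estimate for a maximum-likelihood fit and the affinity of the
log-likelihood ratio. The argument is less general than the theory of
mirror descent, since it requires every loss to differ from the
potential $\Phi$ by an affine function. Log losses in an exponential
family always have this form, with or without noise, so nothing is lost
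in the setting of \cite{RWHSM}.

\appendices

\section{Proof of Lemma~\ref{lm:fit}}
\label{app:fit}

By \eqref{eq:affine}, the Cauchy--Schwarz inequality, \eqref{eq:curv},
and the bound $as-Hs^2\le a^2/(4H)$,
\begin{align}
\rho_{u,v}(m)&\le\|m-\mu(u)\|\,\|v-u\|-H\|v-u\|^2\nonumber\\
&\le\frac{\|m-\mu(u)\|^2}{4H}.\label{eq:half1}
\end{align}
Because $v$ minimizes $\ell(\cdot,m)$ over the convex set $\Lambda$, the
directional derivative $\ave{\mu(v)-m,\theta-v}$ is nonnegative. So
\eqref{eq:affine} gives
\begin{equation}\label{eq:half2}
\rho_{v,\theta}(m)\le-D(v\|\theta).
\end{equation}
Add the two inequalities, noting that
$\rho_{u,v}+\rho_{v,\theta}=\rho_{u,\theta}$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lm:sum}}
\label{app:sum}

Write $\rho_t\deq\rho_{\wh\theta_t,\theta_t}$, so that
$\wh R_T(\btheta)=\sum_{t=1}^T\rho_t(h_t)$. The function $\rho_t$ is
affine and equals $-D(\wh\theta_t\|\theta_t)$ at $\wh\mu_t$. Evaluate it
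at the point $m_t$ of \eqref{eq:mix}, whose fit is $\wh\theta_{t+1}$,
and apply Lemma~\ref{lm:fit}:
\begin{align}
&\eta_t\rho_t(h_t)-(1-\eta_t)D(\wh\theta_t\|\theta_t)
 =\rho_t(m_t)\nonumber\\
&\qquad\le\frac{\eta_t^2\|h_t-\wh\mu_t\|^2}{4H}
 -D(\wh\theta_{t+1}\|\theta_t).\label{eq:round}
\end{align}
Let $P_t\deq(1/\eta_t-1)D(\wh\theta_t\|\theta_t)$. By the condition on
the step sizes and \eqref{eq:lip},
$$
\eta_tP_{t+1}\le D(\wh\theta_{t+1}\|\theta_{t+1})
\le D(\wh\theta_{t+1}\|\theta_t)+4M\|\theta_{t+1}-\theta_t\|.
$$
Adding this to \eqref{eq:round} and dividing by $\eta_t$, we obtain
\begin{align*}
&\rho_t(h_t)+P_{t+1}-P_t\\
&\qquad\le\frac{\eta_t\|h_t-\wh\mu_t\|^2}{4H}
+\frac{4M\|\theta_{t+1}-\theta_t\|}{\eta_t}.
\end{align*}
Sum over $t=1,\ldots,T$, and use $P_1=0$ and
$P_{T+1}\ge0$.\hfill$\blacksquare$

\section{Proof of Theorems~\ref{thm:static} and \ref{thm:dynamic}}
\label{app:thms}

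Both $\eta_t=1/t$ and $\eta_t=1/\sqrt t$ satisfy the hypothesis of
Lemma~\ref{lm:sum}, the latter because $\sqrt{t+1}\le\sqrt t+1$. For
$t\le T$, we have $\|h_t-\wh\mu_t\|\le2(K(z^T)+M)$ and
$\eta_t\ge\eta_T$. Therefore \eqref{eq:master} gives
$$
\wh R_T(\btheta)\le\frac{(K(z^T)+M)^2}{H}\sum_{t=1}^T\eta_t
+\frac{4M}{\eta_T}V_T(\btheta).
$$
For Theorem~\ref{thm:static}, use $V_T=0$ and
$\sum_{t\le T}1/t\le\log T+1$. For Theorem~\ref{thm:dynamic}, use
$\sum_{t\le T}1/\sqrt t\le2\sqrt T-1$.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{RWHSM} M.~Raginsky, R.~Willett, C.~Horn, J.~Silva, and
R.~Marcia, ``Sequential anomaly detection in the presence of noise and
limited feedback,'' {\em IEEE Trans. Inf. Theory}, vol.~58, no.~8, 2012.
arXiv:0911.2904.

\bibitem{NJLS09} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro,
``Robust stochastic approximation approach to stochastic programming,''
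{\em SIAM J. Optim.}, vol.~19, no.~4, pp.~1574--1609, 2009.

\bibitem{WeiMer01} T.~Weissman and N.~Merhav, ``Universal prediction of
individual binary sequences in the presence of noise,'' {\em IEEE Trans.
Inf. Theory}, vol.~47, no.~6, pp.~2151--2173, 2001.

\bibitem{HAK07} E.~Hazan, A.~Agarwal, and S.~Kale, ``Logarithmic regret
algorithms for online convex optimization,'' {\em Mach. Learn.},
vol.~69, pp.~169--192, 2007.

\bibitem{BHR07} P.~L. Bartlett, E.~Hazan, and A.~Rakhlin, ``Adaptive
online gradient descent,'' in {\em Adv. Neural Inf. Process. Syst.},
2007, pp.~65--72.

\bibitem{ZPSH20} Y.~Zhou, V.~S. Portella, M.~Schmidt, and N.~J.~A.
Harvey, ``Regret bounds without Lipschitz continuity: Online learning
with relative-Lipschitz losses,'' in {\em Adv. Neural Inf. Process.
Syst.}, 2020. arXiv:2010.12033.

\bibitem{Zin03} M.~Zinkevich, ``Online convex programming and
generalized infinitesimal gradient ascent,'' in {\em Proc. Int. Conf.
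Mach. Learn.}, 2003, pp.~928--936.

\bibitem{HalWil15} E.~C. Hall and R.~M. Willett, ``Online convex
optimization in dynamic environments,'' {\em IEEE J. Sel. Topics Signal
Process.}, vol.~9, no.~4, 2015. arXiv:1307.5944.

\bibitem{Ora} F.~Orabona, {\em Online Learning: A Modern Introduction
Using Convex Optimization}. arXiv:1912.13213.

\bibitem{KakSha08} S.~M. Kakade and S.~Shalev-Shwartz, ``Mind the
duality gap: Logarithmic regret algorithms for online optimization,'' in
{\em Adv. Neural Inf. Process. Syst.}, 2008, pp.~1457--1464.

\bibitem{AzoWar} K.~S. Azoury and M.~K. Warmuth, ``Relative loss bounds
for on-line density estimation with the exponential family of
distributions,'' {\em Mach. Learn.}, vol.~43, pp.~211--246, 2001.
Numbering refers to the conference version, arXiv:1301.6677.

\bibitem{LKSL22} R.~Le~Priol, F.~Kunstner, D.~Scieur, and
S.~Lacoste-Julien, ``Convergence rates for the MAP of an exponential
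family and stochastic mirror descent -- an open problem,''
arXiv:2111.06826, 2021.

\bibitem{Pol63} B.~T. Polyak, ``Gradient methods for the minimisation of
functionals,'' {\em USSR Comput. Math. Math. Phys.}, vol.~3, no.~4,
pp.~864--878, 1963.

\bibitem{CsiMat08} I.~Csisz\'ar and F.~Mat\'u\v{s}, ``Generalized
maximum likelihood estimates for exponential families,'' {\em Probab.
Theory Related Fields}, vol.~141, pp.~213--246, 2008.

\bibitem{CheTeb93} G.~Chen and M.~Teboulle, ``Convergence analysis of a
proximal-like minimization algorithm using Bregman functions,'' {\em
SIAM J. Optim.}, vol.~3, no.~3, pp.~538--543, 1993.

\bibitem{HerWar01} M.~Herbster and M.~K. Warmuth, ``Tracking the best
linear predictor,'' {\em J. Mach. Learn. Res.}, vol.~1, pp.~281--309,
2001.

\end{thebibliography}

\end{document}
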